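\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\KR}{\mathcal{K}_{\mathcal{R}}}
\newcommand{\GR}{\Gamma_{\mathcal{R}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

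\title{A short proof of the error bound\\ for lifted nonlinear models with Gaussian regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thrampoulidis and Rawat (2017) recover a structured signal $\x_0$ from Gaussian single-index data $y_i=f_i(\ab_i^T\x_0)$ by least squares in a lifted space. We give a short proof of their error bound. Earlier proofs treat a quadratic process and a multiplier process separately. We replace the square by a Lipschitz minorant and handle both with one application of the contraction principle. No small-ball theorem, multiplier theorem or polarity argument is needed. The structured case of their main theorem and their sparse-recovery theorem follow under the original moment assumptions. The unstructured case is false as printed. We give a counterexample, and we prove that case with a fourth moment in place of the second. No smaller moment suffices.
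\end{abstract}

\section{Introduction}

Let $\x_0\in\R^n$ be an unknown unit vector, observed through
\begin{equation}\label{eq:model}
y_i=f_i(\ab_i^T\x_0),\qquad i=1,\dots,m.
\end{equation}
The regressors $\ab_i\sim\Nn(0,\Id)$ are independent. The $f_i$ are iid copies of a link function $f$, which may be random, and they are independent of the regressors. The task is to estimate $\x_0$ up to sign, using whatever is known about its structure.

\subsection{Prior art}
Let $g\sim\Nn(0,1)$. Least squares \cite{Bri} and the generalized Lasso \cite{PV} estimate $\E[gf(g)]\,\x_0$, which is zero for every even link. Thrampoulidis and Rawat \cite{TR} use the second Hermite coefficient instead. Put
\[
\mu:=\tfrac12\E[(g^2-1)f(g)],\qquad X_0:=\x_0\x_0^T,\qquad A_i:=\ab_i\ab_i^T-\Id .
\]
For $\mu>0$ and a set $\KR$ of symmetric matrices containing $\mu X_0$, their ideally tuned estimator is
\begin{equation}\label{eq:algo}
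\Xh\in\arg\min\Big\{\sum_{i=1}^m\big(y_i-\inp{A_i}{X}\big)^2:\ X\succeq0,\ \tr X\le\mu,\ X\in\KR\Big\}.
\end{equation}
Their main result \cite[Thm.~2.2]{TR} bounds $\|\Xh-\mu X_0\|_F$ in terms of three second moments of the residual $z:=f(g)-\mu(g^2-1)$ and a complexity $\Gamma$. This complexity is the smaller of a chaining functional of $\KR$ (the \emph{structured case}) and $\sqrt n$ (the \emph{unstructured case}).

The proof in \cite{TR} splits the excess loss in two. The quadratic part is bounded below by Mendelson's small-ball theorem \cite{Men15,Tropp}, with the Paley--Zygmund inequality and hypercontractivity. The multiplier part is bounded above by resampling and by adding auxiliary Gaussian matrices. The resulting widths are then estimated by chaining and by subdifferential calculations in polar cones.

\subsection{Our contribution}
We do not split the excess loss. Let $z_i:=y_i-\mu\inp{A_i}{X_0}$. Suppose that the error has norm at least $r$ and direction $V$, and write $s_i:=\inp{A_i}{V}$. Optimality of $\Xh$ and the inequality $(|s|-\kappa)^2\ge0$ give
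\begin{equation}\label{eq:idea}
0\le\sum_{i}\Big(\frac{2z_is_i}{r}-s_i^2\Big)\le\sum_{i}\Big(\frac{2z_is_i}{r}-2\kappa|s_i|+\kappa^2\Big).
\end{equation}
For a small universal $\kappa>0$ and any fixed $V$, each summand on the right has mean at most $-\kappa^2$. It is also Lipschitz in $s_i$. The contraction principle therefore bounds the probability of \eqref{eq:idea} by the expected size of a signed, weighted sum of the $A_i$. We estimate that sum with the scalar Bernstein inequality.

\medskip
\noindent\textbf{Error guarantees.} In the structured case we obtain the bound of \cite[Thm.~2.2]{TR} with the same sample size and the same moments. We also obtain the sparse-recovery theorem \cite[Thm.~2.1]{TR}. The printed statement of \cite[Thm.~2.2]{TR} cannot be proved in its entirety, because it fails in two places.
\begin{itemize}
\item In the unstructured case it fails for some links with $\E z^4=\infty$ (Prop.~\ref{prop:counter}). We prove it with one more term, which has the correct order in our counterexample and is at most $\|z\|_{L^4}\sqrt{n/m}$.
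\item The complexity must be read as $\max\{1,\Gamma\}$. This matters only for degenerate constraints such as a single ray (Remark~\ref{rem:ray}).
\end{itemize}

\subsection{Relevant literature}
The closest later analysis that we know is due to Genzel and Kipp \cite[Sec.~3.5]{GK}. It allows sub-Gaussian regressors, but measures the residual in a sub-exponential norm. It keeps the two processes, and treats them by the small-ball method and Mendelson's chaining bound for multiplier processes \cite{Men16}. The recent analysis of noisy phase retrieval by Huang, Li and Needell \cite{HLN} also pairs the small-ball method with multiplier inequalities.

Several ideas below are borrowed. Keeping the negative quadratic term inside the process is the idea behind the offset complexities of Liang, Rakhlin and Sridharan \cite{LRS}. Applying contraction to a Lipschitz minorant is a step in the proof of the small-ball theorem \cite{Men15,Tropp}. The use of $|s|$ in place of $s^2$ for rank-one measurements goes back to PhaseLift \cite{CSV}. The decomposition along $\x_0$ in \eqref{eq:blocks} is that of \cite{PV,TR}. Lemma~\ref{lem:max} collects standard chaining \cite{Tal}, net and cone arguments, which we write out. Our contribution is the way \eqref{eq:idea} combines these ideas, together with the correction of the unstructured case.

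Heavy tails are known to slow down least squares, and truncation is a standard tool in their analysis; see \cite{HW,KP}. For phase retrieval, \cite{CN} truncates the responses and \cite{HLN} uses a Huber loss. Here truncation occurs only in the proof, and \eqref{eq:algo} is unchanged.

\medskip
\noindent\textbf{Notation.} The space $\Sym_n$ of symmetric matrices carries the inner product $\inp UV=\tr(UV)$. The spectral, Frobenius and entrywise $\ell_p$ norms are $\|V\|_2$, $\|V\|_F$ and $|V|_p$. The letters $c,C$ denote positive universal constants that may change between occurrences.

\noindent\textbf{Organization.} Sec.~\ref{sec:main} states the results. Sec.~\ref{sec:tech} contains the argument and ends with a single error bound. Appendix~\ref{app} reads the theorems off that bound and verifies the counterexamples.

\section{Error bounds for nonlinear measurements}\label{sec:main}

Throughout, the data follow \eqref{eq:model}, $\mu>0$, $\mu X_0\in\KR$, and $\Xh$ is any solution of \eqref{eq:algo}. As in \cite{TR}, the link enters through
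\[
\tau^2:=\E z^2,\qquad \upsilon^2:=\E[g^2z^2],\qquad \chi^2:=\E[(g^2-1)^2z^2],
\]
which we assume to be finite.

\subsection{An example: Sparse recovery}

\begin{theorem}[Sparse recovery]\label{thm:sparse}
Let $\x_0$ be $k$-sparse, let $\KR=\{X:|X|_1\le\mu|X_0|_1\}$, and put $\ell:=\log(en/k)$. If $m\ge c\,k^2\ell$, then with probability at least $0.99$,
\[
\|\Xh-\mu X_0\|_F\le C\,\frac{\tau k\ell+\upsilon k\sqrt\ell+\chi}{\sqrt m}.
\]
\end{theorem}

Once $n/k$ exceeds a threshold depending on $f$, the right side is at most $C\tau k\log(n/k)/\sqrt m$. This is \cite[Thm.~2.1]{TR}, whose largeness assumption has the same meaning \cite[App.~A.1]{TR}.

\subsection{General result}

\subsubsection{Geometric parameters}
The unit vectors in the tangent cone of $\KR$ at $\mu X_0$ form the set
\[
\Tc:=\{V/\|V\|_F:\ V\neq0,\ \mu X_0+V\in\KR\}.
\]

\begin{definition}[Gaussian width]
Let $G$ be the standard Gaussian element of $\Sym_n$ (a GOE matrix), so that $\inp GV\sim\Nn(0,\|V\|_F^2)$. Set $\omega_g:=\E\sup_{V\in\Tc}\inp GV$.
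\end{definition}

\begin{definition}[Talagrand's functionals]
For $a\in\{1,2\}$ and a norm $\|\cdot\|$,
\[
\gamma_a(\Tc,\|\cdot\|):=\inf\ \sup_{V\in\Tc}\ \sum_{j\ge0}2^{j/a}\operatorname{diam}_{\|\cdot\|}P_j(V).
\]
The infimum runs over nested sequences of partitions of $\Tc$ in which the $j$th has at most $2^{2^j}$ cells, and $P_j(V)$ is the cell of level $j$ that contains $V$.
\end{definition}

We set
\[
\GR:=\max\big\{1,\ \gamma_2(\Tc,\|\cdot\|_F)+\gamma_1(\Tc,\|\cdot\|_2)\big\},\qquad \Gamma:=\min\{\sqrt n,\GR\}.
\]

\subsubsection{Model parameters}
The unstructured case needs one parameter beyond $\tau,\upsilon,\chi$:
\begin{equation}\label{eq:rho}
\rho:=\min_{L\ge0}\Big\{\frac{nL}{m}+\big\|(|z|-L)_+\big\|_{L^2}\Big\}\ \le\ \|z\|_{L^4}\sqrt{\frac nm}.
\end{equation}
For the inequality, use $(|z|-L)_+\le z^2/(4L)$ and take $L=\frac12\|z\|_{L^4}\sqrt{m/n}$. Taking $L=0$ shows that $\rho\le\tau$, so $\rho$ is finite even if $\E z^4=\infty$.

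\subsubsection{Main result}

\begin{theorem}[General result]\label{thm:main}
Let $m\ge c\,\Gamma^2$ and put
\[
B:=\frac1{\sqrt m}\Big(\tau\,\Gamma+\chi+\upsilon\min\{\sqrt n,\omega_g\}\Big).
\]
With probability at least $0.99$:
\begin{enumerate}
\item[(a)] if $\Gamma=\GR$, then $\|\Xh-\mu X_0\|_F\le CB$;
\item[(b)] if $\Gamma=\sqrt n$, then $\|\Xh-\mu X_0\|_F\le C(B+\rho)$.
\end{enumerate}
\end{theorem}

In \cite[Thm.~2.2]{TR} the bound $CB$ is asserted in both cases. By \eqref{eq:rho}, it holds in case (b) with $\|z\|_{L^4}$ in place of $\tau$. Equivalently, it holds as printed with $C$ multiplied by $\|z\|_{L^4}/\tau$ in the first term. Some such change is necessary.

\begin{proposition}[Four moments are needed]\label{prop:counter}
Fix $2<q<4$. Let $f(x)=x^2-1+\zeta$, where the noise $\zeta$ has $\Pro(\zeta>t)=t^{-q}$ for $t\ge1$. Let $\KR=\Sym_n$ and $m=n^2$. Then $B\le4\tau n^{-1/2}$, but for all large $n$,
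\[
\Pro\big(\|\Xh-\mu X_0\|_F\ge c\,n^{2/q-1}\big)\ge0.8 .
\]
\end{proposition}

Since $2/q-1>-1/2$, the bound $CB$ fails even if the constants may depend on $f$. Choosing $q>p$ shows that it also fails with $\|z\|_{L^p}$ in place of $\tau$, for every $p<4$. In this example, $L=n^{2/q}$ gives $\rho=O_q(n^{2/q-1})$, so (b) has the correct order.

\begin{remark}[The gap in the original proof]
Applied to the residuals, \cite[Lemma~3.4]{TR} yields a width of order $\tau\sqrt n(1+\sqrt n)$. In \cite[App.~A.2]{TR} this quantity appears with an additional factor $1/\sqrt m$. Without that factor, the lemma leaves an error term $\frac nm\E\max_i|z_i|$. Our proof also gives (b) with this term in place of $\rho$.
\end{remark}

\begin{remark}[Degenerate cones]\label{rem:ray}
The maximum with $1$ in $\GR$ is absent from \cite{TR}. Without it, the bound fails when $\Tc$ is a single point; see Appendix~\ref{app:ray}.
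\end{remark}

\section{Technical results and proofs}\label{sec:tech}

We first bound the error by an empirical width (Thm.~\ref{thm:tech}) and then estimate the width (Sec.~\ref{sec:control}).

\subsection{General upper bound}
Let $\Ec\subset\Tc$ be the set of all $V/\|V\|_F$ such that $V\ne0$ and $\mu X_0+V$ is feasible in \eqref{eq:algo}. If $\Ec$ is empty, the error is zero. Otherwise define the seminorm
\[
\|S\|_\Ec:=\sup_{V\in\Ec}|\inp SV|.
\]
Write $g_i:=\ab_i^T\x_0$, so that the pairs $(g_i,z_i)$ are iid copies of $(g,z)$. Let $\eps_1,\dots,\eps_m$ be independent uniform signs, independent of the data.

\begin{definition}[Weighted empirical width]
For a square-integrable weight $w=\psi(z)$, put $w_i:=\psi(z_i)$ and
\[
\omega(w):=\frac1{\sqrt m}\,\E\Big\|\sum_{i=1}^m\eps_iw_iA_i\Big\|_\Ec .
\]
\end{definition}

This is a variant of the width in \cite{TR}. Here the matrices are centered and the weights depend on the regressors.

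\begin{theorem}\label{thm:tech}
For every weight $w$ and every $r>0$,
\[
\Pro\big(\|\Xh-\mu X_0\|_F\ge r\big)\le C\,\frac{\omega(1)}{\sqrt m}+\frac Cr\Big(\frac{\omega(w)}{\sqrt m}+\|z-w\|_{L^2}\Big).
\]
\end{theorem}

Only Thm.~\ref{thm:main}(b) uses a choice other than $w=z$.

\medskip
\noindent\textbf{Tools.} Beyond elementary inequalities, the upper bounds use three textbook facts.

\begin{enumerate}
\item[(F1)] \emph{Bernstein's inequality} (\cite[Prop.~5.16]{Ver}, integrated). For iid standard normal $\xi_j$, a real vector $\vb$ and $p\ge2$,
\[
\Big\|\sum_j v_j(\xi_j^2-1)\Big\|_{L^p}\le C\big(\sqrt p\,\|\vb\|_2+p\,\|\vb\|_\infty\big).
\]
\item[(F2)] \emph{Symmetrization and contraction} \cite[Lemma~6.3, Thm.~4.12]{LT}. Let $(A_i,\phi_i,\lambda_i)$ be independent triples, where $\phi_i:\R\to\R$ is $\lambda_i$-Lipschitz, $\phi_i(0)=0$, $\lambda_i>0$ and $\E[\lambda_i\|A_i\|_F]<\infty$. Then
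\[
\E\sup_{V\in\Ec}\Big|\sum_i\big(\phi_i(\inp{A_i}V)-\E\phi_i(\inp{A_i}V)\big)\Big|\le4\,\E\Big\|\sum_i\eps_i\lambda_iA_i\Big\|_\Ec .
\]
(Contraction is applied, given the triples, to the maps $t\mapsto\phi_i(t/\lambda_i)$.)
\item[(F3)] \emph{Nets} \cite[Lemmas~5.2, 5.4]{Ver}. There is a set $\mathcal U\subset\R^n$ of at most $9^n$ unit vectors such that $\|S\|_2\le2\max_{\ub\in\mathcal U}|\ub^TS\ub|$ for all $S\in\Sym_n$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:tech}}

\noindent\emph{One measurement.} Put $Q:=\Id-X_0$ and $\bb_i:=Q\ab_i$. Then $\bb_i\sim\Nn(0,Q)$ is independent of $(g_i,z_i)$, and
\begin{equation}\label{eq:blocks}
A_i=(g_i^2-1)X_0+g_i(\x_0\bb_i^T+\bb_i\x_0^T)+(\bb_i\bb_i^T-Q).
\end{equation}
The definition of $\mu$ says that $\E[z(g^2-1)]=0$, so \eqref{eq:blocks} gives $\E[z_iA_i]=0$.

Fix $V$ with $\|V\|_F=1$ and eigenvalues $v_j$. Then $s=\inp{A_i}V$ is distributed as $\sum_jv_j(\xi_j^2-1)$. Hence $\E s^2=2$, and $\E s^4\le C$ by (F1). H\"older's inequality $\E s^2\le(\E|s|)^{2/3}(\E s^4)^{1/3}$ bounds $\E|s|$ below by a universal $\kappa>0$. With $\delta:=\|z-w\|_{L^2}$, we have
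\begin{equation}\label{eq:means}
\E|s|\ge\kappa,\qquad \E[w_is]=\E[(w_i-z_i)s]\le\sqrt2\,\delta .
\end{equation}

\noindent\emph{All measurements.} We may assume $\delta\le r$, since otherwise the claim is trivial. Define
\[
\phi_i(s):=\frac{4w_is}{r}-2\kappa|s|,\qquad
Z:=\sup_{V\in\Ec}\Big|\frac1m\sum_i\big(\phi_i(\inp{A_i}V)-\E\phi_i(\inp{A_i}V)\big)\Big|.
\]
By \eqref{eq:means}, $\E\phi_i(\inp{A_i}V)\le6\delta/r-2\kappa^2$ for each fixed $V\in\Ec$.

Suppose that $\Vh:=\Xh-\mu X_0$ has $\|\Vh\|_F\ge r$, and put $s_i:=\inp{A_i}{\Vh}/\|\Vh\|_F$. The loss at $\Xh$ is at most the loss at the feasible point $\mu X_0$. Thus $r\sum_is_i^2\le\|\Vh\|_F\sum_is_i^2\le2\sum_iz_is_i$. The two scalar inequalities
\[
-s^2\le\kappa^2-2\kappa|s|,\qquad \frac{4(z_i-w_i)s}{r}-s^2\le\frac{4(z_i-w_i)^2}{r^2}
\]
now give
\[
0\le\sum_i\Big(\frac{4z_is_i}r-2s_i^2\Big)\le\sum_i\Big(\phi_i(s_i)+\kappa^2+\frac{4(z_i-w_i)^2}{r^2}\Big).
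\]
Since $\Vh/\|\Vh\|_F\in\Ec$, it follows that
\begin{equation}\label{eq:event}
\kappa^2\le Z+\frac{6\delta}r+\frac4{mr^2}\sum_i(z_i-w_i)^2 .
\end{equation}
Apply (F2) with $\lambda_i=4|w_i|/r+2\kappa$. Given the data, $(\eps_i|w_i|)_i$ and $(\eps_iw_i)_i$ have the same law, so
\[
\E Z\le\frac{16\,\omega(w)}{r\sqrt m}+\frac{8\kappa\,\omega(1)}{\sqrt m}.
\]
The other two terms on the right of \eqref{eq:event} have total mean at most $10\delta/r$. Markov's inequality applied to \eqref{eq:event} finishes the proof. \qed

\subsection{Controlling the weighted empirical width}\label{sec:control}

Say that a random $S\in\Sym_n$ has \emph{parameters} $(\sigma,\theta)$ if
\[
\|\inp SV\|_{L^p}\le\sigma\sqrt p\,\|V\|_F+\theta p\,\|V\|_2\qquad\text{for all }V\in\Sym_n,\ p\ge2.
\]
The matrix $G$ has parameters $(1,0)$. For a fixed $\vb\in\R^m$,
\begin{equation}\label{eq:params}
\sum_iv_iA_i\ \text{ and }\ \sum_iv_i(\bb_i\bb_i^T-Q)\quad\text{have parameters }(C\|\vb\|_2,\,C\|\vb\|_\infty).
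\end{equation}
Indeed, their inner products with $V$ are distributed as $\sum_{i,j}v_i\nu_j(\xi_{ij}^2-1)$, where the $\nu_j$ are the eigenvalues of $V$ or of $QVQ$. Passing to $QVQ$ increases neither norm of $V$, so (F1) gives \eqref{eq:params}.

\begin{lemma}[Maximal inequality]\label{lem:max}
If $S$ has parameters $(\sigma,\theta)$, then
\[
\E\|S\|_\Ec\le C(\sigma\alpha+\theta\beta)
\]
for each of the following pairs $(\alpha,\beta)$: \textup{(i)} $(\GR,\GR)$; \textup{(ii)} $(\sqrt n,n)$; \textup{(iii)} in the setting of Thm.~\ref{thm:sparse}, $(k\sqrt\ell,k\ell)$.
\end{lemma}

\begin{proof}
(i) For each of the two functionals, choose partitions whose defining sums are at most $2\GR$. Their common refinement at level $j$ has at most $2^{2^{j+1}}$ cells. Choose a point in each cell, let $\pi_jV$ be the point chosen in the cell of $V$, and set $\pi_{-1}V:=0$. The increment $D_j(V):=\pi_jV-\pi_{j-1}V$ takes at most $2^{2^{j+1}}$ values. For $j\ge1$, both of its endpoints lie in the cell of $V$ at level $j-1$. The diameters of these cells tend to zero, so $V=\sum_{j\ge0}D_j(V)$. With $p_j:=2^{j+2}$ and $N_j(D):=\sigma\sqrt{p_j}\|D\|_F+\theta p_j\|D\|_2$, the choice of partitions gives
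\[
\sum_{j\ge0}N_j(D_j(V))\le20(\sigma+\theta)\GR\qquad\text{for all }V\in\Tc.
\]
Let $t\ge2$. By Markov's inequality, the probability that $|\inp SD|>tN_j(D)$ for some $j$ and some increment $D$ of level $j$ is at most $\sum_j2^{2^{j+1}}t^{-2^{j+2}}\le8t^{-4}$. Outside this event, $\|S\|_\Ec\le20t(\sigma+\theta)\GR$. Integrate over $t$.

(ii) Every $V\in\Ec$ is positive semidefinite on $\x_0^\perp$, so it has at most one negative eigenvalue. As $\tr V\le0$, its nuclear norm is at most $2\|V\|_2\le2$. Hence $\|S\|_\Ec\le2\|S\|_2$. By (F3),
\[
\E\|S\|_2\le2\Big(\sum_{\ub\in\mathcal U}\E|\inp S{\ub\ub^T}|^{2n}\Big)^{1/(2n)}\le6\big(\sigma\sqrt{2n}+2\theta n\big).
\]

(iii) The support $J$ of $X_0$ has at most $k^2$ entries. For $V\in\Ec$, the $\ell_1$ constraint gives $|V_{J^c}|_1\le|V_J|_1\le k$, so $|V|_1\le2k$. Let $p:=2\ell$, with conjugate exponent $p'$. Interpolation gives $|V|_{p'}\le|V|_1^{1-2/p}|V|_2^{2/p}\le2k^{1-2/p}$. Each entry of $S$ has $L^p$ norm at most $\sigma\sqrt p+\theta p$. Therefore
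\[
\E\|S\|_\Ec\le2k^{1-2/p}\,\E|S|_p\le2k\,(n/k)^{1/\ell}(\sigma\sqrt p+\theta p),
\]
and $(n/k)^{1/\ell}\le e$.
\end{proof}

\begin{lemma}[Dependent weights]\label{lem:width}
If $|w|\le|z|$, then for each pair $(\alpha,\beta)$ in Lemma~\ref{lem:max},
\[
\omega(w)\le\chi+\sqrt2\,\upsilon\,\E\|G\|_\Ec+C\Big(\tau\alpha+\frac{\beta}{\sqrt m}\,\E\max_i|w_i|\Big).
\]
\end{lemma}

\begin{proof}
Insert \eqref{eq:blocks} into the definition of $\omega(w)$. The first block contributes at most $m^{-1/2}\E|\sum_i\eps_iw_i(g_i^2-1)|\le\chi$. For the other two, condition on all $(\eps_i,g_i,z_i)$. The third block contributes the last term of the claim, by \eqref{eq:params} and Lemma~\ref{lem:max}.

The second block is conditionally distributed as $(\frac1m\sum_iw_i^2g_i^2)^{1/2}(\x_0\bb^T+\bb\x_0^T)$ with $\bb\sim\Nn(0,Q)$. The scalar factor has mean at most $\upsilon$. Realize $\bb$ as $\sqrt2\,QG\x_0$, and let $R:=Q-X_0$ be the reflection in $\x_0^\perp$. Then
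\[
\x_0\bb^T+\bb\x_0^T=\sqrt2\,(X_0GQ+QGX_0)=(G-RGR)/\sqrt2 .
\]
Since $RGR$ has the law of $G$, the expected seminorm of this matrix is at most $\sqrt2\,\E\|G\|_\Ec$.
\end{proof}

\noindent\emph{Putting things together.} Take a pair from Lemma~\ref{lem:max}, and let $m\ge c\,\alpha^2$. All three pairs have $\beta\le\alpha^2$, so \eqref{eq:params} gives
\[
\frac{\omega(1)}{\sqrt m}\le C\Big(\frac\alpha{\sqrt m}+\frac{\alpha^2}m\Big).
\]
For $c$ large, the first term in Thm.~\ref{thm:tech} is thus at most $0.005$. Choose $r$ so that the second term equals $0.005$; if that term vanishes, let $r\downarrow0$. By Lemma~\ref{lem:width}, for each weight with $|w|\le|z|$, with probability at least $0.99$,
\begin{equation}\label{eq:master}
\|\Xh-\mu X_0\|_F\le C\Big(\frac{\tau\alpha+\chi+\upsilon\,\E\|G\|_\Ec}{\sqrt m}+\frac\beta m\,\E\max_i|w_i|+\|z-w\|_{L^2}\Big).
\end{equation}

\appendix
\section{Proofs for Section \ref{sec:main}}\label{app}

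\subsection{Proof of Theorem \ref{thm:sparse}}
Use \eqref{eq:master} with pair (iii) and $w=z$. Here $\E\max_i|z_i|\le(\sum_i\E z_i^2)^{1/2}=\tau\sqrt m$, and $\E\|G\|_\Ec\le Ck\sqrt\ell$ by Lemma~\ref{lem:max}. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Lemma~\ref{lem:max}(ii) gives $\E\|G\|_\Ec\le C\sqrt n$. For any fixed $V_0\in\Tc$, we also have
\[
\E\|G\|_\Ec\le\E|\inp G{V_0}|+\E\sup_{U,V\in\Tc}\inp G{U-V}\le1+2\omega_g .
\]
Moreover $\upsilon^2=\tau^2+\E[(g^2-1)z^2]\le\tau^2+\tau\chi$, so $\upsilon\le\tau+\chi$. Hence, when $\alpha=\Gamma\ge1$, the first term in \eqref{eq:master} is at most $CB$.

For (a), take pair (i) and $w=z$. The second term in \eqref{eq:master} is at most $\tau\Gamma/\sqrt m$, and the third is zero.

For (b), take pair (ii), and let $w$ be $z$ clipped to $[-L,L]$, where $L$ attains the minimum in \eqref{eq:rho}. The second and third terms then sum to at most $\rho$. \qed

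\subsection{Proof of Proposition \ref{prop:counter}}
Here $\mu=1$, and $z=\zeta$ is independent of the regressors. So $\upsilon=\tau$ and $\chi=\sqrt2\,\tau$, which gives the bound on $B$. We show that the largest residual forces a large error.

Let $M:=\max_iz_i=z_j$. For large $n$,
\[
\Pro\big(M<\tfrac12n^{2/q}\big)=(1-2^q/n^2)^{n^2}\le e^{-4},\qquad \Pro(M>n)\le n^{2-q}.
\]
Also $\E\sum_iz_i^2=\tau^2n^2=o(n^{1+4/q})$. Thus, for large $n$, with probability at least $0.9$,
\[
\tfrac12n^{2/q}\le M\le n\qquad\text{and}\qquad\sum_iz_i^2\le nM^2 .
\]
Condition on residuals with these properties. Put
\[
H:=\sum_iz_iA_i,\qquad U:=\frac{\ab_j\ab_j^T}{\|\ab_j\|_2^2}-X_0,\qquad s_i:=\inp{A_i}U .
\]
Then $s_j=\|\ab_j\|_2^2-g_j^2$ is chi-squared with $n-1$ degrees of freedom. Given $\ab_j$, the other $s_i$ are independent and centered, with variance $2\|U\|_F^2\le4$. So $\inp HU$ has mean $(n-1)M$ and variance at most $6nM^2$, and $\E\sum_is_i^2\le5n^2$. By \eqref{eq:params} and Lemma~\ref{lem:max}(ii), $\E\|H\|_\Ec\le CnM$. By the inequalities of Chebyshev and Markov, there is a universal $K\ge1$ such that, for large $n$, with conditional probability at least $0.9$,
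\[
\inp HU\ge\tfrac12nM,\qquad\sum_is_i^2\le Kn^2,\qquad\|H\|_\Ec\le KnM .
\]
Moving from $X_0$ to $X_0+V$ lowers the loss by $2\inp HV-\sum_i\inp{A_i}V^2$. The point $X_0+tU$ is feasible for $t:=M/(2Kn)\le1$, and $\Xh$ does at least as well. Therefore
\[
2KnM\,\|\Vh\|_F\ge2\inp H{\Vh}\ge tnM-Kt^2n^2=\frac{M^2}{4K}.
\]
Hence $\|\Vh\|_F\ge n^{2/q-1}/(16K^2)$ with probability at least $0.81$. \qed

\subsection{The example for Remark \ref{rem:ray}}\label{app:ray}
Take a unit vector $\ub\perp\x_0$, and put $U:=\ub\ub^T-X_0$ and $\KR:=\{X_0+tU:t\ge0\}$. Then $\Tc$ is a single point, so both $\gamma$-functionals and $\omega_g$ vanish. Let
\[
f(x)=x^2-1+\eps\,\mathbf 1\{|x^2-1|\le h\},
\]
where $\eps$ is a uniform sign and $h>0$. Then $\mu=1$ and $\chi\le h\tau$. With $\Gamma=0$, the asserted error bound would be at most $Ch\tau/\sqrt m$.

With $s_i:=\inp{A_i}U$, the estimator is $X_0+\hat tU$, where $\hat t$ is $\sum_iz_is_i/\sum_is_i^2$ clipped to $[0,1]$. We have $\E s_i^2=4$, $\E[z_is_i]=0$ and $\E[z_i^2s_i^2]=2\tau^2+\chi^2$. As $m\to\infty$, $\sqrt m\,\hat t$ therefore converges in law to the positive part of a centered Gaussian with variance at least $\tau^2/8$. For small $h$ this contradicts the asserted bound. \qed

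\end{document}
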